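# A short proof of the He–Sun theorem on hybrid steepest descent over the common fixed points of infinitely many nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** He and Sun proved strong convergence of a hybrid steepest descent algorithm for a strongly monotone, Lipschitzian variational inequality over the nonempty common fixed point set of countably many nonexpansive mappings in a Hilbert space. We give a short, self-contained proof under the same conditions on the parameters. The usual asymptotic regularity argument is omitted. Instead, one contraction inequality is evaluated at the solution and at a weak cluster point of a running mean of the iterates. The proof also covers their theorem for boundedly Lipschitzian operators, in which the iteration starts at a common fixed point. The mappings in the algorithm are only required to converge pointwise.

**Key–Words:** Hilbert space, nonexpansive mapping, variational inequality, hybrid steepest descent algorithm, Halpern iteration, ergodic mean

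## 1 Introduction

Throughout, $H$ is a real Hilbert space. Given a nonempty closed convex set $C\subset H$ and an operator $F:H\to H$, the variational inequality $VI(C,F)$ asks for a point $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge 0,\qquad \forall\,x\in C. \tag{1}$$

We call $F$ *$\eta$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$, and *$L$-Lipschitzian* if $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y$. Here $\eta,L>0$. It is *boundedly Lipschitzian* if it is Lipschitzian on every bounded set. A $1$-Lipschitzian mapping is *nonexpansive*.

The algorithms below use a sequence $\{\lambda_n\}\subset(0,1)$ subject to

(i) $\lambda_n\to0$;

(ii) $\sum_n\lambda_n=\infty$;

(iii) $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$, or $\lambda_n/\lambda_{n+1}\to1$.

These conditions come from the study of Halpern's iteration [1]. The two alternatives in (iii) are due to Wittmann [2] and Xu [3]. Yamada [4] introduced the hybrid steepest descent method for (1) when $C$ is the common fixed point set of finitely many nonexpansive mappings.

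He and Sun [5] considered nonexpansive mappings $T_k:H\to H$ $(k\ge1)$ with $C=\bigcap_k Fix(T_k)\ne\emptyset$. For weights $\omega_k>0$ with $\sum_k\omega_k=1$, they set

$$L_n=\frac1{S_n}\sum_{k=1}^n\omega_kT_k,\qquad S_n=\sum_{k=1}^n\omega_k, \tag{2}$$

and studied the algorithm

$$x_{n+1}=\lambda_n(I-\mu F)x_n+(1-\lambda_n)L_nx_n. \tag{3}$$

Their main theorem [5, Theorem 17] assumes that $F$ is $\eta$-strongly monotone and $L$-Lipschitzian, that $0<\mu<2\eta/L^2$, and that (i)–(iii) hold. It states that $\{x_n\}$ converges strongly to the solution of (1). He and Guo [6] studied the corresponding scheme in uniformly smooth Banach spaces.

The closest general result is due to Aoyama, Kimura, Takahashi and Toyoda. We quote it for comparison only.

**Theorem 1** *(see [7] and [8, Theorem 2.5]) Let $U_n:H\to H$ be nonexpansive mappings with common fixed point set $K\neq\emptyset$. Suppose that $K$ contains the weak cluster points of every bounded sequence $\{y_n\}$ with $y_n-U_ny_n\to0$, and that*

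$$\sum_n\sup_{y\in B}\|U_{n+1}y-U_ny\|<\infty \tag{4}$$

*for every nonempty bounded set $B$. Assume (i), (ii) and the first alternative in (iii). Then, for all $u,x_0\in H$, the sequence $x_{n+1}=\lambda_nu+(1-\lambda_n)U_nx_n$ converges strongly to the point of $K$ nearest to $u$.*

Suzuki [9] and Aoyama and Kimura [8] showed how to pass from such Halpern-type theorems to viscosity and hybrid steepest descent schemes. These reductions are short, but they leave the main work in the Halpern-type theorem.

The proofs in [5] and [7], like the textbook proof for one mapping [10, Theorem 30.1], go through asymptotic regularity. For (3), with $T=\sum_k\omega_kT_k$, this involves four stages:

- bounding $L_n-L_{n-1}$ by a summable sequence;
- comparing consecutive iterates to obtain $x_{n+1}-x_n\to0$;
- using uniform convergence of $L_n$ on bounded sets to obtain $x_n-Tx_n\to0$;
- applying the demiclosedness principle.

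Another known method, used recently for $W$-mappings in [11], bounds the residual by the decrease of the squared distance to a fixed point. Such a bound is not available here, as the case $T_k=-I$ shows.

The present proof replaces all four stages by one computation, (11)–(12) below, on a running mean of the iterates. The reason this suffices is that the error term in the usual recursion for $\|x_n-x^*\|^2$ is affine in $x_{n+1}$. The accumulated error therefore depends only on a weighted mean of the iterates, and it is enough to locate the weak cluster points of that mean. We never estimate $x_{n+1}-x_n$ or $L_{n+1}-L_n$. As a result, pointwise convergence of $L_n$ can replace (4); see Theorem 6.

The idea that weak cluster points of means are fixed points comes from the nonlinear ergodic theory of Baillon [12] and Brezis and Browder [13]. Our computation adapts that idea and is an averaged form of the usual proof of demiclosedness. Means have also appeared in work on Halpern's method: Shimizu and Takahashi [14] built Cesàro means into the algorithm, and Shioji and Takahashi [15] used Banach limits together with asymptotic regularity. The equality $Fix(T)=C$, reproved below in one display, is due to Bruck [16]. The contribution here is the use of the mean to remove asymptotic regularity from the proof without changing the algorithm. We know of no earlier proof of this form.

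Our notation is as follows.

- $\to$ and $\rightharpoonup$ denote strong and weak convergence.
- $Fix(T)$ is the fixed point set of $T$, and $P_C$ is the metric projection onto $C$.

## 2 Preliminaries

We use Banach's contraction principle and the following basic facts (see [10]). Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. The fixed point set of a nonexpansive mapping on $H$ is closed and convex. The projection $P_C$ is nonexpansive, and a point $z\in C$ equals $P_Cx$ exactly when $\langle x-z,y-z\rangle\le0$ for all $y\in C$.

In particular, for $\mu>0$, the solutions of (1) are the fixed points of $P_C(I-\mu F)$. If $F$ is $\eta$-strongly monotone, there is at most one solution, since two solutions $x,y$ satisfy $\langle Fx-Fy,x-y\rangle\le0$. If $F$ is also $L$-Lipschitzian on a set containing $x$ and $y$, expanding the square gives

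$$\|(I-\mu F)x-(I-\mu F)y\|^2\le(1-2\mu\eta+\mu^2L^2)\|x-y\|^2. \tag{5}$$

We need one lemma. It is the familiar recursion lemma (cf. [3]), stated for sequences of either sign.

**Lemma 2** *Let $\gamma_n\in(0,1)$ with $\sum_n\gamma_n=\infty$, let $\delta_n\to0$, and let $\sigma_n\ge0$ be summable. If real numbers $a_n$ satisfy*

$$a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\delta_n+\sigma_n,$$

*then $\limsup_n a_n\le0$.*

**Proof:** Fix $\varepsilon>0$, and put $r_n=\sum_{k\ge n}\sigma_k$ and $u_n=a_n+r_n-\varepsilon$. For all $n$ from some $N$ on,

$$u_{n+1}\le(1-\gamma_n)u_n+\gamma_n(\delta_n+r_n-\varepsilon)\le(1-\gamma_n)u_n.$$

Hence $u_n\le u_N\prod_{k=N}^{n-1}(1-\gamma_k)\to0$, and so $\limsup_na_n\le\varepsilon$. ∎

## 3 Main results

Unless stated otherwise, $T_k:H\to H$ $(k\ge1)$ are nonexpansive, $C=\bigcap_kFix(T_k)\ne\emptyset$, the weights $\omega_k>0$ have sum $1$, and $L_n$ is given by (2). Formula (2) leaves $L_0$ undefined. It may be any nonexpansive mapping that fixes each point of $C$, such as $I$ or $T_1$.

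We begin with [5, Theorem 17].

**Theorem 3** *Let $F:H\to H$ be $\eta$-strongly monotone and $L$-Lipschitzian, let $0<\mu<2\eta/L^2$, and let $\{\lambda_n\}\subset(0,1)$ satisfy (i)–(iii). For every $x_0\in H$, the sequence (3) converges strongly to the unique solution $x^*$ of $VI(C,F)$.*

**Proof:** By (5), $f=I-\mu F$ is $(1-\tau)$-Lipschitzian for some $\tau\in(0,1)$. The solution $x^*$ is the fixed point of the contraction $P_Cf$. Put $\gamma_n=\tau\lambda_n$ and $\Phi_n=\lambda_nf+(1-\lambda_n)L_n$. Then $x_{n+1}=\Phi_nx_n$ and $\Phi_n$ is $(1-\gamma_n)$-Lipschitzian, so

$$\|x_{n+1}-\Phi_ny\|\le(1-\gamma_n)\|x_n-y\|,\qquad\forall\,y\in H. \tag{6}$$

Define the running mean by

$$m_0=x_0,\qquad m_{n+1}=(1-\gamma_n)m_n+\gamma_nx_{n+1}. \tag{7}$$

**Step 1. The mean controls the error.** Let $g=(\mu/\tau)Fx^*$. Since $L_nx^*=x^*$, inequality (6) with $y=x^*$ reads

$$\|x_{n+1}-x^*+\gamma_ng\|\le(1-\gamma_n)\|x_n-x^*\|. \tag{8}$$

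By induction, $\|x_n-x^*\|\le\max\{\|x_0-x^*\|,\|g\|\}$. Thus $\{x_n\}$ and $\{m_n\}$ are bounded. Squaring (8) gives

$$\|x_{n+1}-x^*\|^2+2\gamma_n\langle g,x_{n+1}-x^*\rangle\le(1-\gamma_n)\|x_n-x^*\|^2.$$

By (7), this says exactly that

$$a_n=\|x_n-x^*\|^2+2\langle g,m_n-x^*\rangle \tag{9}$$

satisfies $a_{n+1}\le(1-\gamma_n)a_n$. Hence, by (ii),

$$\limsup_n a_n\le0. \tag{10}$$

**Step 2. Every weak cluster point $z$ of $\{m_n\}$ lies in $C$.** Since $\|T_kz-x^*\|\le\|z-x^*\|$, the series $Tz=\sum_k\omega_kT_kz$ converges, and $L_nz\to Tz$. Put $v=z-Tz$. By (i), $\Phi_nz\to z-v$. As $\{x_n\}$ is bounded, (6) with $y=z$ gives

$$\|x_{n+1}-z+v\|^2\le(1-\gamma_n)\|x_n-z\|^2+\delta_n,\qquad\text{where }\delta_n\to0. \tag{11}$$

Let $M=\sup_n\|x_n-z\|^2$ and

$$b_n=\gamma_n\|x_n-z\|^2+2\langle v,m_n-z\rangle+\|v\|^2.$$

Using (7) and then (11), we get

$$
\begin{aligned}
b_{n+1}-(1-\gamma_n)b_n
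&=\gamma_n\big(\|x_{n+1}-z+v\|^2-(1-\gamma_n)\|x_n-z\|^2\big)\\
&\qquad+(\gamma_{n+1}-\gamma_n)\|x_{n+1}-z\|^2\\
&\le\gamma_n\delta_n+M|\gamma_{n+1}-\gamma_n|.
\end{aligned}
\tag{12}
$$

By (iii), the last term is either summable or $o(\gamma_n)$, so Lemma 2 yields $\limsup_nb_n\le0$. Along a subsequence on which $m_n\rightharpoonup z$, we have $b_n\to\|v\|^2$. Therefore $v=0$.

Expanding $\|T_kz-x^*\|^2\le\|z-x^*\|^2$ and summing with the weights $\omega_k$ now gives

$$\sum_k\omega_k\|z-T_kz\|^2\le2\sum_k\omega_k\langle z-T_kz,z-x^*\rangle=2\langle v,z-x^*\rangle=0. \tag{13}$$

All the weights are positive, so $z\in C$.

**Step 3. Conclusion.** Choose a subsequence along which $\|x_n-x^*\|^2$ tends to its upper limit and $m_n$ converges weakly, say to $z$. By Step 2 and (1), $\langle g,z-x^*\rangle\ge0$. By (9) and (10),

$$\limsup_n\|x_n-x^*\|^2\le-2\langle g,z-x^*\rangle\le0.\qquad∎$$

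**Corollary 4** *Let $\beta\in(-1,1)$, and let $\{\lambda_n\}\subset(0,1)$ satisfy (i)–(iii). For every $x_0\in H$, the sequence $x_{n+1}=\lambda_n\beta x_n+(1-\lambda_n)L_nx_n$ converges strongly to $P_C0$.*

**Proof:** Apply Theorem 3 with $F=I$ and $\mu=1-\beta$. The solution of $VI(C,I)$ is $P_C0$. ∎

The same three steps prove the boundedly Lipschitzian case, [5, Theorem 19].

**Theorem 5** *Let $F:H\to H$ be $\eta$-strongly monotone and boundedly Lipschitzian, and let $x_0\in C$. Let $\hat C$ be the closed ball with center $x_0$ and radius $R=2\|Fx_0\|/\eta$, and let $\hat L>0$ be a Lipschitz constant of $F$ on $\hat C$. If $0<\mu<\eta/\hat L^2$ and $\{\lambda_n\}\subset(0,1)$ satisfies (i)–(iii), then the sequence (3) converges strongly to the unique solution of $VI(C,F)$.*

**Proof:** If $Fx_0=0$, then $x_0$ is the solution and $x_n=x_0$ for all $n$. Otherwise $R>0$. Put $\tau=\mu\eta/2$. By (5) on $\hat C$ and the choice of $\mu$,

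$$0\le1-2\mu\eta+\mu^2\hat L^2\le1-2\tau\le(1-\tau)^2.$$

Thus $\tau\le1/2$, and $f=I-\mu F$ is $(1-\tau)$-Lipschitzian on $\hat C$. For $x\in\hat C$,

$$\|fx-x_0\|\le(1-\tau)R+\mu\|Fx_0\|=R,$$

so $f$ maps $\hat C$ into itself. So do $L_n$ and $P_C$, because they are nonexpansive and fix $x_0$.

It follows that $P_Cf$ has a fixed point $x^*\in\hat C$, which is the unique solution of $VI(C,F)$. The ball $\hat C$ also contains all $x_n$, all $m_n$, and every weak cluster point $z$ of $\{m_n\}$. Inequality (6) holds for $y\in\hat C$. Steps 1–3 use it only for $y=x^*$ and $y=z$, so they apply unchanged. ∎

The particular form (2) played little part in the argument, and it can be dropped.

**Theorem 6** *Let $L_n:H\to H$ $(n\ge0)$ be any nonexpansive mappings such that the strong limit $Tx=\lim_nL_nx$ exists for each $x\in H$. Suppose that $C=Fix(T)$ is nonempty and contained in every $Fix(L_n)$. If $F$, $\mu$, $x_0$ and $\{\lambda_n\}$ satisfy the hypotheses of Theorem 3 or of Theorem 5, then the sequence (3) converges strongly to the unique solution of $VI(C,F)$.*

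**Proof:** The mapping $T$ is nonexpansive, so $C$ is closed and convex. Apart from (13), the proofs above use only that each $L_n$ is nonexpansive and fixes $C$ pointwise, and that $L_nz\to Tz$. Inequality (13) is no longer needed, because $v=0$ already means $z\in C$. ∎

**Remark 7** *The hypotheses of Theorem 6 imply neither (4) nor uniform convergence on bounded sets. For an orthonormal sequence $\{e_n\}$, the mappings $L_nx=\langle x,e_n\rangle e_n$ satisfy them with $T=0$, although $\|L_{n+1}-L_n\|=\|L_n-T\|=1$ for all $n$.*

Finally, we recover [5, Theorems 21 and 22] by the reduction used there. A mapping $U:H\to H$ is a *$\kappa$-strict pseudo-contraction*, where $0\le\kappa<1$, if

$$\|Ux-Uy\|^2\le\|x-y\|^2+\kappa\|(I-U)x-(I-U)y\|^2,\qquad\forall\,x,y\in H.$$

**Theorem 8** *Let $T_k:H\to H$ be $\kappa_k$-strict pseudo-contractions with $C=\bigcap_kFix(T_k)\neq\emptyset$, and let $\kappa_k\le\alpha_k<1$. Define $L_n$ by (2), with $T_k$ replaced by $U_k=\alpha_kI+(1-\alpha_k)T_k$. If $F$, $\mu$, $x_0$ and $\{\lambda_n\}$ satisfy the hypotheses of Theorem 3 or of Theorem 5, then the sequence (3) converges strongly to the unique solution of $VI(C,F)$.*

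**Proof:** We have $Fix(U_k)=Fix(T_k)$. With $w=(I-T_k)x-(I-T_k)y$,

$$
\begin{aligned}
\|U_kx-U_ky\|^2&=\alpha_k\|x-y\|^2+(1-\alpha_k)\|T_kx-T_ky\|^2-\alpha_k(1-\alpha_k)\|w\|^2\\
&\le\|x-y\|^2-(1-\alpha_k)(\alpha_k-\kappa_k)\|w\|^2.
\end{aligned}
$$

Hence each $U_k$ is nonexpansive, and Theorem 3 or Theorem 5 applies. ∎

## References

[1] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, 73, 1967, pp. 957–961.

[2] R. Wittmann, Approximation of fixed points of nonexpansive mappings, *Arch. Math.*, 58, 1992, pp. 486–491.

[3] H. K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.*, 66, 2002, pp. 240–256.

[4] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, North-Holland, Amsterdam, 2001, pp. 473–504.

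[5] S. He, W. Sun, New hybrid steepest descent algorithms for variational inequalities over the common fixed points set of infinite nonexpansive mappings, *WSEAS Trans. Math.*, 11, 2012.

[6] S. He, J. Guo, Iterative algorithm for common fixed points of infinite family of nonexpansive mappings in Banach spaces, *J. Appl. Math.*, 2012, Article ID 787419.

[7] K. Aoyama, Y. Kimura, W. Takahashi, M. Toyoda, Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space, *Nonlinear Anal.*, 67, 2007, pp. 2350–2360.

[8] K. Aoyama, Y. Kimura, A note on the hybrid steepest descent methods, arXiv:1101.0881.

[9] T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, *J. Math. Anal. Appl.*, 325, 2007, pp. 342–352.

[10] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

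[11] E. Sulaver, Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems, arXiv:2612.42517.

[12] J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, *C. R. Acad. Sci. Paris Sér. A*, 280, 1975, pp. 1511–1514.

[13] H. Brezis, F. E. Browder, Nonlinear ergodic theorems, *Bull. Amer. Math. Soc.*, 82, 1976, pp. 959–961.

[14] T. Shimizu, W. Takahashi, Strong convergence to common fixed points of families of nonexpansive mappings, *J. Math. Anal. Appl.*, 211, 1997, pp. 71–83.

[15] N. Shioji, W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, *Proc. Amer. Math. Soc.*, 125, 1997, pp. 3641–3645.

[16] R. E. Bruck, Properties of fixed-point sets of nonexpansive mappings in Banach spaces, *Trans. Amer. Math. Soc.*, 179, 1973, pp. 251–262.
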